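# What Assignments can Express in ASP with Conditional Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of Here-and-There with constraints, LC-programs give values to variables only through directional assignments. We determine what this restriction costs, up to projected strong equivalence, for finite theories with finite conditional linear constraints over the unbounded integers. A theory can be replaced by an LC-program exactly when its union with each LC-program over the visible variables has finitely many projected stable models. A closure property characterizes the theories that can be replaced by a condition-free LC-program. In both cases, a replacement can be computed in polynomial time whenever one exists. The second class is strictly smaller, so conditional terms cannot always be eliminated within LC-programs, even with auxiliary variables. For aggregates in rule bodies with conjunctions of literals as conditions, Ferraris-style semantics yields exactly the first class and the vicious circle principle exactly the second. Membership in the two classes is $\Pi_2^p$-complete and coNEXP-complete, respectively.

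## 1 Introduction

Numerical knowledge is often stated as a relation among quantities, with no indication of which is computed from which. Rules in Answer Set Programming (ASP), by contrast, have a direction. The logic of Here-and-There with constraints ($HT_C$; [8]) supports both styles. Its theories combine constraints freely, while its *LC-programs* only admit rule heads made of assignments $x:=\alpha\,..\,\beta$, which derive $x$ from bounds that must be derived elsewhere. Cabalar, Fandinno, Schaub and Wanko [3] added conditional terms to both languages and used them to define aggregates. They showed that LC-programs unfold into non-directional rules, and that auxiliary variables remove conditional terms from any theory.

We study the opposite passage, from theories to programs. As an example, consider the formula

$$\mathit{net}+\mathit{tax}=\mathit{gross}\ \wedge\ 5\,\mathit{tax}\le \mathit{net}\ \wedge\ \mathit{net}\le 6\,\mathit{tax}\ \leftarrow\ \mathit{def}(\mathit{gross}) \tag{1}$$

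which splits a given amount into two parts. Every constraint in its head mentions both unknowns. Solving each constraint for one of them therefore produces assignments in which $\mathit{net}$ and $\mathit{tax}$ wait for each other. Still, (1) can be written with assignments, because both unknowns must lie between $0$ and $\mathit{gross}$. This raises two questions. *Which theories can be written with assignments? Are conditional terms ever needed to do so?*

We answer both for finite theories with linear integer constraints. An LC-program has finitely many stable models, and this remains so when another LC-program is added. We show that every theory with this behavior can be replaced by an LC-program, computable in polynomial time. We then characterize the theories for which a condition-free LC-program suffices, and exhibit an LC-rule that is not among them. The same two classes measure the difference between the two aggregate semantics of [4]. Finally, we determine the complexity of recognizing each class and of deciding projected strong equivalence. All proofs are in the appendix.

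## 2 Programs with Conditional Linear Constraints

We recall the linear fragment of [3]. Throughout, sums, theories and programs are finite, numbers are written in binary, and the domain is $\mathbb Z$.

A *valuation* $v$ is a partial function from variables to $\mathbb Z$, viewed as a set of pairs. We write $\mathrm{dom}(v)$ for its domain and $v|_X$ for its restriction to $X$. An *interpretation* is a pair $\langle h,t\rangle$ of valuations with $h\subseteq t$. A valuation or theory is *over* $X$ if all its variables belong to $X$.

A *linear term* has the form $d$ or $d\cdot x$ with $d\in\mathbb Z$. A *conditional term* $(\lambda|\lambda':\varphi)$ consists of two linear terms and a *condition* $\varphi$. The latter is a *condition-free* formula, that is, one without conditional terms. A *constraint* is an inequality $\alpha\le\beta$ between sums of linear and conditional terms. Formulas are built from constraints and $\bot$ with $\wedge$, $\vee$ and $\to$. We write $\neg\varphi$ for $\varphi\to\bot$, $\alpha=\beta$ for $\alpha\le\beta\wedge\beta\le\alpha$, and $\mathit{def}(\alpha)$ for $\alpha\le\alpha$.

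In $\langle h,t\rangle$, a linear term is evaluated by $h$ and is undefined if its variable is. The term $(\lambda|\lambda':\varphi)$ is evaluated as $\lambda$ if $\langle h,t\rangle\models\varphi$, as $\lambda'$ if $\langle t,t\rangle\not\models\varphi$, and is undefined otherwise. A constraint is satisfied if all its terms are defined and the inequality holds. The connectives $\bot,\wedge,\vee$ are read as usual. Finally, $\langle h,t\rangle\models\varphi\to\psi$ if $\langle w,t\rangle\models\varphi$ implies $\langle w,t\rangle\models\psi$ for both $w\in\{h,t\}$.

We abbreviate $\langle t,t\rangle\models\varphi$ by $t\models\varphi$. Satisfaction and the values of defined terms *persist* from $\langle h,t\rangle$ to $\langle t,t\rangle$, and $\langle h,t\rangle\models\neg\varphi$ iff $t\not\models\varphi$ [3]. For a condition-free $\varphi$, we write $[\varphi]$ for the constraint $1\le(1|0:\varphi)$. This is the aggregate atom $\mathit{count}\{\varphi\}\ge1$, and it has the same models as $\varphi$.

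A valuation $t$ is a *stable model* of a theory $\Gamma$ if $t\models\Gamma$ and no $h\subset t$ satisfies $\langle h,t\rangle\models\Gamma$. The set of stable models is $SM(\Gamma)$. Let $X$ be a finite set of *visible* variables, all others being *auxiliary*. *Projected strong equivalence*, written $\Gamma\equiv_s^X\Gamma'$, means that

$$SM(\Gamma\cup\Delta)|_X=SM(\Gamma'\cup\Delta)|_X\quad\text{for every theory }\Delta\text{ over }X.$$

By [3, Theorem 2], a condition-free theory $\delta(\Gamma)$ with $\Gamma\equiv_s^X\delta(\Gamma)$ can be computed in polynomial time.

An *assignment* $A$ of the form $x:=\alpha\,..\,\beta$ abbreviates

$$\neg\neg\mathit{def}(A)\wedge(\mathit{def}(A)\to\alpha\le x\wedge x\le\beta),$$

where $\mathit{def}(A)$ is $\mathit{def}(\alpha)\wedge\mathit{def}(\beta)$. We write $x:=\alpha$ when both bounds are $\alpha$. Persistence gives the following reading.

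**Observation 1.** *$\langle h,t\rangle\models A$ iff (i) $t\models\alpha\le x\wedge x\le\beta$, and (ii) $\langle h,t\rangle\models\mathit{def}(A)$ implies $x\in\mathrm{dom}(h)$.*

An *LC-program* is a set of rules

$$A_1;\dots;A_n\leftarrow B_1,\dots,B_m,\neg B_{m+1},\dots,\neg B_k$$

with assignments $A_i$ and constraints $B_j$. The head is a disjunction and the body a conjunction of *literals*. The program is *normal* if $n\le 1$ in every rule. We call it *plain* if its conditions are built from constraints and negated formulas using only $\wedge$ and $\vee$. This covers the usual aggregate conditions, which are conjunctions of literals.

A *proposition* is a variable $p$ for which we tacitly add the rules $\bot\leftarrow p\le0$ and $\bot\leftarrow 2\le p$. These make $\mathit{def}(p)$ and $p:=1$ equivalent, and we write $p$ for both.

## 3 Profiles and Cuts

We first describe what a context can observe of a theory. The next definition adapts the certificates of [12] and the views of [1] to $HT_C$.

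**Definition 1.** Let $T$ be a valuation over $X$. A *witness* of $\Gamma$ for $T$ is a valuation $t\models\Gamma$ with $t|_X=T$ such that no $h\subset t$ with $h|_X=T$ satisfies $\langle h,t\rangle\models\Gamma$. Its *profile* is

$$\{\,h|_X \mid \langle h,t\rangle\models\Gamma\,\}.$$

The *profiles of $\Gamma$ at $T$* are those of all witnesses for $T$. A profile is *minimal* if it is $\subseteq$-minimal among them.

Every profile at $T$ contains $T$. When comparing profiles at different valuations with the same domain, we identify each member with its domain.

**Proposition 1.**

1. *For $\Delta$ over $X$, we have $T\in SM(\Gamma\cup\Delta)|_X$ iff $T\models\Delta$ and some profile of $\Gamma$ at $T$ contains no $H\ne T$ with $\langle H,T\rangle\models\Delta$.*
2. *$\Gamma\equiv_s^X\Gamma'$ iff $\Gamma$ and $\Gamma'$ have the same minimal profiles at every $T$.*

The value produced by an assignment exceeds the values it uses by at most a constant factor. Hence, a program cannot cross a sufficiently large gap in magnitude. To express this, let $\|v\|$ be the maximum of $1$ and all $|v(x)|$ with $x\in\mathrm{dom}(v)$.

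**Definition 2.** Let $C\ge1$. A valuation $G\subseteq H$ is a *$C$-cut* of $H$ if

$$|H(x)|>C\,\|G\|\quad\text{for all }x\in\mathrm{dom}(H)\setminus\mathrm{dom}(G).$$

A theory is *weakly $C$-closed* on $X$ if, for all $T$, each minimal profile at $T$ contains all $C$-cuts of $T$. It is *$C$-closed* on $X$ if each minimal profile contains all $C$-cuts of each of its members. It is *(weakly) closed* if it is (weakly) $C$-closed for some $C$.

For instance, the $10$-cuts of $\{(x,2),(y,15),(z,900)\}$ are $\{(x,2),(y,15)\}$ and the valuation itself. Both closure properties are preserved when $C$ grows. By Proposition 1, both are invariant under $\equiv_s^X$.

**Proposition 2.** *On every $X$, each LC-program is weakly closed and each plain LC-program is closed.*

## 4 Theories that Preserve Finiteness

**Definition 3.** A theory $\Gamma$ *preserves finiteness* on $X$ if $SM(\Gamma\cup\Pi)|_X$ is finite for every LC-program $\Pi$ over $X$.

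It is not enough to test this with input facts. The formula $\neg\neg(x=y)\to\mathit{def}(x)\vee\mathit{def}(y)$ has finitely many stable models together with any set of facts $x:=d$ and $y:=d'$. With the rules $x:=y\leftarrow\mathit{def}(y)$ and $y:=x\leftarrow\mathit{def}(x)$, however, every valuation $\{(x,d),(y,d)\}$ is stable.

In Section 6, we construct two LC-programs $\mathit{lc}(\Gamma,X)$ and $\mathit{lc}_0(\Gamma,X)$ in polynomial time. The second is condition-free. The first uses conditional terms only in body atoms $[\mathit{def}(x)\to p]$, where $p$ is a proposition.

**Theorem 1.** *For every theory $\Gamma$ and finite set $X$, the following are equivalent:*

1. *$\Gamma$ preserves finiteness on $X$;*
2. *$\Gamma\equiv_s^X\mathit{lc}(\Gamma,X)$;*
3. *$\Gamma\equiv_s^X\Pi$ for some LC-program $\Pi$;*
4. *$\Gamma$ is weakly closed on $X$.*

As an illustration, take (1) with all variables visible. If $t$ satisfies (1), then any $1$-cut of $t$ that defines $\mathit{gross}$ also defines $\mathit{net}$ and $\mathit{tax}$. So (1) is weakly closed.

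When all variables are visible, neither auxiliary variables nor disjunctive heads are needed.

**Theorem 2.** *A theory $\Gamma$ over $X$ preserves finiteness on $X$ iff it has the same models as some normal LC-program over $X$. If $\Gamma$ is condition-free, such a program can be computed in polynomial time.*

Thus, LC-programs form a maximal fragment. Suppose a class of theories contains them, is closed under union, and has only members with finitely many stable models. Then every member has the same models as an LC-program.

## 5 Removing Conditional Terms

The translation $\delta$ removes conditional terms, but it need not return an LC-program. The next result says when we can stay within LC-programs.

**Theorem 3.** *For every theory $\Gamma$ and finite set $X$, the following are equivalent:*

1. *$\Gamma$ is closed on $X$;*
2. *$\Gamma\equiv_s^X\mathit{lc}_0(\Gamma,X)$;*
3. *$\Gamma\equiv_s^X\Pi$ for some condition-free LC-program $\Pi$;*
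4. *$\Gamma\equiv_s^X\Pi$ for some plain LC-program $\Pi$.*

Now consider the LC-rule

$$p\leftarrow[\mathit{def}(y)\to p] \tag{2}$$

with $X=\{p,y\}$. Its only profile at $T=\{(p,1),(y,d)\}$ consists of the three non-empty subsets of $T$. For $d>C$, the empty valuation is a $C$-cut of $\{(y,d)\}$. Hence, (2) is not closed, and Theorem 3 gives the following.

**Corollary 1.** *No plain LC-program, and in particular no condition-free one, is strongly equivalent to (2) for the projection onto $\{p,y\}$, whatever its size and auxiliary variables.*

This gap also separates two aggregate semantics. The evaluation of conditional terms in Section 2 follows the *vicious circle* principle [14]. The *definedness* principle of [4] generalizes Ferraris' semantics [13] instead. It evaluates $(\lambda|\lambda':\varphi)$ as $\lambda'$ whenever $\langle h,t\rangle\not\models\varphi$, and requires a constraint to evaluate to true in both $\langle h,t\rangle$ and $\langle t,t\rangle$. Under this reading, the constraint

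$$0\le(1|0:p)+(-1|0:\mathit{def}(y)), \tag{3}$$

that is, $\mathit{sum}\{1:p,\ -1:\mathit{def}(y)\}\ge0$, has the same models as $\mathit{def}(y)\to p$.

**Corollary 2.** *Consider the LC-programs in which conditional terms occur only in rule bodies and all conditions are conjunctions of literals. Up to $\equiv_s^X$, they express*

1. *exactly the theories closed on $X$, under the vicious circle principle;*
2. *exactly the theories preserving finiteness on $X$, under the definedness principle.*

For non-directional rules of the usual form, the two classes coincide.

**Corollary 3.** *Let $\Gamma$ consist of implications from a conjunction of literals to a single constraint or $\bot$, with conjunctions of literals as conditions. Then $\Gamma$ preserves finiteness on $X$ iff it is closed on $X$.*

## 6 Translation and Complexity

The translations begin by replacing $\Gamma$ with $\delta(\Gamma)$, so we describe them for condition-free theories. They need a constant of polynomial length that is guaranteed to work if any constant does.

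**Proposition 3.** *Given a condition-free $\Gamma$ and a finite $X$, one can compute in polynomial time an integer $C\ge1$ such that:*

1. *every profile at any $T$ is the profile of a witness $t$ with $\|t\|\le C\|T\|$;*
2. *if $\Gamma$ preserves finiteness on $X$, then it is weakly $C$-closed on $X$;*
3. *if $\Gamma$ is closed on $X$, then it is $C$-closed on $X$.*

Fix this $C$. Let $V=X\cup\mathit{vars}(\Gamma)$, and let $U$ consist of the terms $1$, $z$ and $-z$ for $z\in X$. For each $x\in V$, take a fresh proposition $d_x$ to simulate the definedness of $x$. Let $\Gamma^d$ result from replacing each constraint $c$ in $\Gamma$ by $\neg\neg c\wedge\bigwedge_{x\in\mathit{vars}(c)}d_x$. The theory $\Theta_0$ consists of $\Gamma^d$ and the following formulas, for all $u\in U$:

$$\bot\leftarrow d_x,\neg\mathit{def}(x)\qquad\quad\bot\leftarrow\mathit{def}(x),\neg d_x\qquad(x\in V) \tag{4}$$

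$$d_x\leftarrow\mathit{def}(x)\qquad(x\in X) \tag{5}$$

$$x:=-Cu\,..\,Cu\ \leftarrow\ d_x,\ \neg\neg(-Cu\le x),\ \neg\neg(x\le Cu)\qquad(x\in X) \tag{6}$$

$$y:=-Cu\,..\,Cu\ \leftarrow\ \neg\neg(-Cu\le y),\ \neg\neg(y\le Cu)\qquad(y\in V\setminus X) \tag{7}$$

An exact simulation would need the converse of (5), which is not an LC-rule. Rule (6) supplies this converse whenever the value of $x$ is within reach of the visible values already derived. Rule (7) guesses the auxiliary variables.

The theory $\Theta$ extends $\Theta_0$ with a fresh proposition $e$ and the formulas

$$e\leftrightarrow\textstyle\bigwedge_{x\in X}(\neg\neg d_x\to d_x) \tag{8}$$

$$e\leftarrow d_x,\ [\mathit{def}(x)\to e]\qquad(x\in X). \tag{9}$$

These let the converse of (5) fail only when the simulation has derived all visible variables of the candidate model. Note that (9) follows the pattern of (2). So this one pattern accounts for everything that conditional terms add to LC-programs.

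We obtain $\mathit{lc}_0(\Gamma,X)$ from $\Theta_0$, and $\mathit{lc}(\Gamma,X)$ from $\Theta$, by labelling subformulas (Lemma 3 in the appendix). Let $\mathit{cuts}(R)$ be the set of all $C$-cuts of members of $R$.

**Proposition 4.** *Let $\Gamma$ be condition-free, and let $R$ range over its profiles at $T$. The profiles of $\mathit{lc}_0(\Gamma,X)$ at $T$ are exactly the sets $\mathit{cuts}(R)$. Those of $\mathit{lc}(\Gamma,X)$ are exactly the sets $R\cup\mathit{cuts}(\{T\})$.*

The translations never test whether their input has the required closure property. The next theorem gives the cost of these tests.

**Theorem 4.** *With the theories and $X$ as input:*

1. *Deciding whether $\Gamma\equiv_s^X\Pi$ for some LC-program $\Pi$ is $\Pi_2^p$-complete. It is coNP-complete if $\Gamma$ is over $X$.*
2. *Deciding whether $\Gamma\equiv_s^X\Pi$ for some condition-free LC-program $\Pi$ is coNEXP-complete, even if $\Gamma$ is an LC-program.*
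3. *Deciding $\Gamma\equiv_s^X\Gamma'$ is coNEXP-complete, even for condition-free LC-programs.*

## 7 Discussion

Assignments were introduced in [8] to give constraints a direction, and [3] proved that the stable models of LC-programs are supported. We have shown that, for finite linear theories over $\mathbb Z$, their only effect on expressiveness is the preservation of finiteness. This completeness depends on the conditional terms of [3], and it fails for the condition-free language of [8]. The translations in [3, 4, 8], and those behind the system *flingo* [6], all lead from assignments to non-directional constraints. To our knowledge, the converse problem had not been considered.

The closest earlier results are propositional. Every propositional theory is strongly equivalent to a logic program [7], and a polynomial translation exists with auxiliary atoms [9]. We reuse the labelling technique of [9] and the definedness atoms of [8]. Recognizing program classes by closure properties of their models is the subject of *model-based recasting* [10]. Closure under cuts has no counterpart there, as it concerns the magnitude of values. Projected equivalence of propositional programs lies at the fourth level of the polynomial hierarchy [12], and strong equivalence in $HT_C$ without projection is treated in [5].

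Theorem 1 parallels the database result that safe constraint queries can be written in range-restricted form [2], and the idea of bounding outputs by terms over the inputs comes from that tradition. In our setting there is no fixed input, since a context may feed any visible variable back into any other. Our arithmetic rests on the quantifier elimination of [17], and our coNEXP lower bounds on [15, 16].

The results have limits. The separation in Corollaries 1 and 2 needs unbounded values, because over a fixed finite range a large $C$ leaves no proper cuts. The programs of Section 6 use disjunction and large coefficients, and they preserve stable models only after projection. We make no claim about infinite sums or non-linear constraints. We also leave open which theories can be expressed with assignments $x:=\alpha$ alone.

## A Proofs of results

Throughout, $n=|X|$.

**Proof of Proposition 1.** (1) A valuation $t$ with $t|_X=T$ is stable for $\Gamma\cup\Delta$ iff $t\models\Gamma$, $T\models\Delta$, and no $h\subset t$ satisfies both $\langle h,t\rangle\models\Gamma$ and $\langle h|_X,T\rangle\models\Delta$. For those $h$ with $h|_X=T$, this says that $t$ is a witness. For the others, it is the stated condition on the profile of $t$.

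(2) The condition in (1) holds for some profile iff it holds for some minimal one. This proves the "if" part. Conversely, assume $\Gamma\equiv_s^X\Gamma'$ and let $R$ be a profile of $\Gamma$ at $T$. Let $\Delta$ contain, for each $H\in R\setminus\{T\}$, the formula

$$\textstyle\bigwedge_{x\in\mathrm{dom}(H)}\mathit{def}(x)\ \to\ \bigvee_{x\in\mathrm{dom}(T)\setminus\mathrm{dom}(H)}\mathit{def}(x).$$

This formula fails in $\langle H',T\rangle$ exactly when $H'=H$. By (1), $T\in SM(\Gamma\cup\Delta)|_X=SM(\Gamma'\cup\Delta)|_X$. By (1) again, $\Gamma'$ has a profile $R'\subseteq R$ at $T$. The same holds with the theories exchanged, so the minimal profiles coincide. ∎

**Lemma 1.** *Let $h$ define at most $N$ variables, let $W$ be a set of variables, and let $G$ be a $C^N$-cut of $h|_W$. Then $h$ has a $C$-cut $g$ with $g|_W=G$ and $\|g\|\le C^N\|G\|$. In particular, taking $W=\emptyset$, it has a $C$-cut $g$ with $\|g\|\le C^N$.*

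*Proof.* Start with $g=G$. While some $x\in\mathrm{dom}(h)\setminus\mathrm{dom}(g)$ has $|h(x)|\le C\|g\|$, add $(x,h(x))$ to $g$. The result is a $C$-cut of $h$. There are at most $N$ steps, and each multiplies $\|g\|$ by at most $C$. Hence $\|g\|\le C^N\|G\|$. As $G$ is a $C^N$-cut of $h|_W$, no variable of $W$ has been added. ∎

**Proof of Proposition 2.** Let $\Pi$ be an LC-program. Choose $C\ge1$ at least as large as the sum of the absolute values of the numbers in any assignment of $\Pi$. If a bound of such an assignment is defined in $\langle g,t\rangle$, its absolute value is then at most $C\|g\|$.

Let $\langle h,t\rangle\models\Pi$, let $g$ be a $C$-cut of $h$, and assume that $h=t$ or that $\Pi$ is plain. We claim that $\langle g,t\rangle\models\Pi$.

Every term of $\Pi$ that is defined in $\langle g,t\rangle$ has the same value in $\langle h,t\rangle$. For $h=t$, this is persistence. For plain $\Pi$, it follows because a condition true in $\langle g,t\rangle$ is true in $\langle h,t\rangle$, by induction on the condition.

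Since $t\models\Pi$, it suffices to consider a rule whose body holds in $\langle g,t\rangle$. This body also holds in $\langle h,t\rangle$, and hence so does some head assignment $A$, say for $x$. If $\langle g,t\rangle\not\models\mathit{def}(A)$, then $\langle g,t\rangle\models A$ by Observation 1. Otherwise, $\langle h,t\rangle\models\mathit{def}(A)$, so $x\in\mathrm{dom}(h)$ and $|h(x)|\le C\|g\|$. As $g$ is a $C$-cut of $h$, we get $x\in\mathrm{dom}(g)$, and again $\langle g,t\rangle\models A$. This proves the claim.

Now let $N=|X\cup\mathit{vars}(\Pi)|$. A witness $t$ defines at most $N$ variables. If $\langle h,t\rangle\models\Pi$, then by Lemma 1 every $C^N$-cut of $h|_X$ equals $g|_X$ for some $C$-cut $g$ of $h$. By the claim, $\Pi$ is weakly $C^N$-closed, and it is $C^N$-closed if it is plain. ∎

We use three known facts. For the first two, let $A\mathbf y\le\mathbf b$ be an integer system in $m$ unknowns, with any number of rows. Let the entries of $A$ and $\mathbf b$ be bounded in absolute value by $L\ge1$ and $M\ge1$, respectively.

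- **(F1)** If the system has an integer solution, it has one whose entries are bounded in absolute value by $(m+2)!\,L^mM$ [18, Theorem 17.1].
- **(F2)** Every rational solution is a sum $\mathbf q+\mathbf r$ of rational vectors such that $A\mathbf r\le\mathbf 0$ and the entries of $\mathbf q$ obey the same bound. This is the decomposition theorem for polyhedra combined with Cramer's rule [18, Chapter 8].
- **(F3)** An existential formula of Presburger arithmetic can be converted in exponential time into an equivalent Boolean combination of linear inequalities and congruences, with all numbers written in unary [17, Corollary 3.2].

Let $\Gamma$ be condition-free and $V=X\cup\mathit{vars}(\Gamma)$. The *type* of a valuation $t$ over $V$ consists of $\mathrm{dom}(t)$ and the set of constraints of $\Gamma$ that $t$ satisfies. A condition-free constraint holds in $\langle h,t\rangle$ iff it holds in $t$ and $h$ defines all its variables. Hence, the type of $t$ determines whether $t$ is a witness and, if so, its profile.

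The valuations of a type $\sigma$ with domain $W$ are the integer solutions of a system $S_\sigma$ of polynomial size. For each constraint $\alpha\le\beta$ of $\Gamma$ over $W$, this system contains either $\alpha\le\beta$ or $\beta+1\le\alpha$. Applying (F3) to eliminate $W\setminus X$ gives a formula $E_\sigma$. A valuation with domain $W\cap X$ satisfies $E_\sigma$ iff it is the restriction to $X$ of a valuation of type $\sigma$. Thus, *the profiles at $T$ depend only on $\mathrm{dom}(T)$ and the truth values at $T$ of the atoms of the formulas $E_\sigma$.*

All numbers in the $S_\sigma$ and $E_\sigma$ are bounded in absolute value by $L=2^{\pi(s)}$, where $s$ is the size of $(\Gamma,X)$ and $\pi$ is a fixed polynomial.

**Lemma 2.** *For condition-free $\Gamma$, one can compute in polynomial time an integer $B\ge1$ such that, for every $T$ over $X$:*

1. *each profile at $T$ is the profile of a witness $t$ with $\|t\|\le B\|T\|$;*
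2. *for each $B$-cut $G\neq T$ of $T$, there is an integer vector $\mathbf v$, indexed by $\mathrm{dom}(T)$ and zero exactly on $\mathrm{dom}(G)$, such that $\Gamma$ has the same profiles at $T+k\mathbf v$ as at $T$ for all $k\in\mathbb N$.*

*Proof.* Let $N=|V|$ and $B=(N+2)!\,(N+2)\,L^{N+1}$.

(1) Let $\sigma$ be the type of a witness for $T$. Substituting $T$ into $S_\sigma$ leaves a system that has an integer solution and whose right-hand sides are bounded by $(N+2)L\|T\|$. By (F1), it has an integer solution bounded by $B\|T\|$. Together with $T$, this is a valuation of type $\sigma$, and so a witness with the same profile.

(2) Consider all inequalities $\mathbf a\cdot\mathbf x\le b$ over $\mathrm{dom}(T)$ that occur in the formulas $E_\sigma$. Keep those that $T$ satisfies and replace the others by $-\mathbf a\cdot\mathbf x\le-b-1$. Then substitute $G$. This gives a system $A\mathbf y\le\mathbf b$ in the unknowns $Z=\mathrm{dom}(T)\setminus\mathrm{dom}(G)$. It is solved by $T|_Z$, and its right-hand sides are bounded by $(N+2)L\|G\|$.

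By (F2), $T|_Z=\mathbf q+\mathbf r$ with $A\mathbf r\le\mathbf 0$ and

$$|q_x|\le B\|G\|<|T(x)|\qquad\text{for all }x\in Z.$$

So no entry of $\mathbf r$ is zero. Let $\mathbf v$ be a positive multiple of $\mathbf r$ whose entries are integers divisible by all moduli in the $E_\sigma$, extended by zeros on $\mathrm{dom}(G)$. Then $T+k\mathbf v$ and $T$ satisfy the same inequalities and congruences of the $E_\sigma$, and so they have the same profiles. ∎

**Proof of Proposition 3.** Take $C=B^{n+1}$. Item 1 follows from Lemma 2.

(2) Suppose some profile $R$ at $T$ misses a $C$-cut $G$ of $T$. Then $G\ne T$ and $G$ is a $B$-cut. Take $\mathbf v$ from Lemma 2, and put $T_k=T+k\mathbf v$ and $Z=\mathrm{dom}(T)\setminus\mathrm{dom}(G)$. Let $K=1+\max_x|v_x|$, and let $s_y\in\{1,-1\}$ be the sign of $v_y$ for $y\in Z$. Let $\Pi$ be the following LC-program over $X$:

$$x:=G(x)\quad(x\in\mathrm{dom}(G)),\qquad\quad x:=-Ks_y\,y\,..\,Ks_y\,y\ \leftarrow\ \mathit{def}(y)\quad(x,y\in Z).$$

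For $x,y\in Z$, we have $|T_k(x)|\le|T(x)|+(K-1)k$ and $s_yT_k(y)\ge k-|T(y)|$. So $T_k\models\Pi$ for all large $k$.

If $\langle H,T_k\rangle\models\Pi$, then $H$ includes $G$ and defines either all of $Z$ or none of it. That is, $H=T_k$ or $H=G$. Since $R$ is a profile at $T_k$ that misses $G$, Proposition 1 gives $T_k\in SM(\Gamma\cup\Pi)|_X$ for all large $k$. These valuations are distinct, so $\Gamma$ does not preserve finiteness.

(3) Let $\Gamma$ be $C'$-closed. Let $R$ be a minimal profile at $T$, let $H\in R$, and let $G\ne H$ be a $C$-cut of $H$. Lemma 1, applied to $T$ and $W=\mathrm{dom}(H)$, gives a $B$-cut $G'$ of $T$ with $G'\cap H=G$. In particular, $G'\ne T$. Apply Lemma 2 to $G'$.

Along $T_k=T+k\mathbf v$, the values on $\mathrm{dom}(G)$ are fixed, while those on $\mathrm{dom}(H)\setminus\mathrm{dom}(G)$ tend to infinity in absolute value. For large $k$, therefore, $G$ is a $C'$-cut of $T_k|_{\mathrm{dom}(H)}$. As $R$ is also a minimal profile at $T_k$, it contains $G$. ∎

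Call a formula *Boolean* if it is built from propositions, $\bot$ and negated condition-free constraints $\neg c$ by $\wedge$, $\vee$ and $\to$. The next lemma applies to $\Theta_0$ and $\Theta$. Its proof follows [9].

**Lemma 3.** *Let a theory consist of Boolean formulas and of LC-rules whose bodies may also contain Boolean formulas. It can be turned in polynomial time into an LC-program with the same profiles and no new conditional terms.*

*Proof.* Give each subformula of the Boolean formulas a fresh proposition $\ell$ as its label. Formulas $\neg c$ are treated as atomic, and propositions label themselves. Writing $a,b$ for the labels of the immediate subformulas, add these rules:

| Subformula | Rules |
|---|---|
| $\bot$ | $\bot\leftarrow\ell$ |
| $\neg c$ | $\ell\leftarrow\neg c\qquad\bot\leftarrow\ell,c$ |
| $a\wedge b$ | $\ell\leftarrow a,b\qquad a\leftarrow\ell\qquad b\leftarrow\ell$ |
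| $a\vee b$ | $\ell\leftarrow a\qquad\ell\leftarrow b\qquad a;b\leftarrow\ell$ |
| $a\to b$ | $b\leftarrow\ell,a\qquad\ell\leftarrow b\qquad\ell\leftarrow\neg a\qquad\ell;a\leftarrow\neg\bar b$ |

Here $\bar b$ is a label for $\neg b$, defined by the second row. Then replace each Boolean formula by its label.

In the logic of Here-and-There, each row states the equivalence of $\ell$ with its subformula. So the new models are the unique extensions of the old models $\langle h,t\rangle$ to the labels. The extension of $t$ depends only on $t$, and the extension of $\langle t,t\rangle$ again has equal components. Hence, witnesses correspond to witnesses with the same profiles. ∎

**Proof of Proposition 4.** By Lemma 3, it suffices to consider $\Theta_0$ and $\Theta$. Take an interpretation of their variables, and let $\langle h,t\rangle$ be its restriction to $V$. Formulas (4) say that $d_x$ is true in its second component iff $x\in\mathrm{dom}(t)$. Assume this, let $D$ be the set of those $x$ for which $d_x$ is true in the first component, and put

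$$T=t|_X,\qquad H=t|_{D\cap X},\qquad G=h|_X.$$

The largest value of a term $u\in U$ defined in $h$ is $\|G\|$. Using Observation 1, the remaining formulas read as follows.

- (a) $\Gamma^d$ holds iff $\langle t|_D,t\rangle\models\Gamma$, by induction on formulas.
- (b) Formulas (5) say that $G\subseteq H$. Formulas (6) say that $G$ defines each $x\in\mathrm{dom}(H)$ with $|t(x)|\le C\|G\|$. Together, they say that $G$ is a $C$-cut of $H$.
- (c) Formulas (7) say that $h$ defines each $y\in\mathrm{dom}(t)\setminus X$ with $|t(y)|\le C\|G\|$.
- (d) Formula (8) makes $e$ true in the second component, and true in the first iff $H=T$. If $e$ is true in the first component, (9) holds. Otherwise, (9) says that $H\subseteq G$. So $\Theta$ additionally requires $H=T$ or $G=H$.

Hence, each $t\models\Gamma$ over $V$ has exactly one extension $t^+$ to the new propositions that satisfies $\Theta_0$ (respectively, $\Theta$), and no other $t$ has one.

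Consider the models with second component $t^+$ and $G=T$. They are given by two independent choices. The first is a set $D$ with $\mathrm{dom}(T)\subseteq D\subseteq\mathrm{dom}(t)$ and $\langle t|_D,t\rangle\models\Gamma$. The second is a valuation $h$ with $T\subseteq h\subseteq t$ that satisfies (c). Therefore, $t^+$ is a witness iff $t$ is a witness of $\Gamma$ and $\|t\|\le C\|T\|$. By Proposition 3(1), every profile $R$ of $\Gamma$ at $T$ arises from such a $t$.

Fix such a $t$. By (a), $H$ ranges exactly over $R$. Condition (c) can always be met by letting $h$ agree with $t$ outside $X$. By (b), the profile of $t^+$ for $\Theta_0$ is $\mathit{cuts}(R)$. By (b) and (d), its profile for $\Theta$ is $R\cup\mathit{cuts}(\{T\})$. ∎

**Proof of Theorem 1.** All four statements are unaffected by replacing $\Gamma$ with $\delta(\Gamma)$, so let $\Gamma$ be condition-free.

(1⇒2) By Proposition 3(2), every minimal profile at $T$, and hence every profile at $T$, includes $\mathit{cuts}(\{T\})$. By Proposition 4, $\Gamma$ and $\mathit{lc}(\Gamma,X)$ have the same profiles. Now apply Proposition 1.

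(2⇒3) is immediate, and (3⇒4) follows from Propositions 1 and 2.

(4⇒1) Let $\Pi$ be an LC-program over $X$. By Proposition 2, both $\Gamma$ and $\Pi$ are weakly $C'$-closed for some $C'$. Let $T\in SM(\Gamma\cup\Pi)|_X$. By Lemma 1, $T$ has a $C'$-cut $G$ with $\|G\|\le (C')^n$. This cut belongs to every profile of $\Gamma$ at $T$. It also belongs to the only profile of $\Pi$ at $T$, which means that $\langle G,T\rangle\models\Pi$. Proposition 1 then gives $G=T$. So $\|T\|\le(C')^n$, which leaves finitely many possibilities for $T$. ∎

**Proof of Theorem 2.** The "if" part follows from Theorem 1. For the converse, note that a constraint $c$ containing $\tau=(\lambda|\lambda':\varphi)$ has the same models as $(\varphi\wedge c[\tau/\lambda])\vee(\neg\varphi\wedge c[\tau/\lambda'])$. Repeating this replacement yields a condition-free formula $\gamma$ over $X$ with the same models as $\Gamma$.

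Take $C$ from Proposition 3 for $\{\gamma\}$. As there are no auxiliary variables, weak $C$-closure says that $\langle g,t\rangle\models\gamma$ whenever $t\models\gamma$ and $g$ is a $C$-cut of $t$. Let $\Pi$ consist of $\bot\leftarrow\neg[\gamma]$ and, for all $x\in X$ and $u\in U$, the rule

$$x:=-Cu\,..\,Cu\ \leftarrow\ \big[\,(\gamma\to\mathit{def}(x))\wedge\neg\neg(-Cu\le x\wedge x\le Cu)\,\big]. \tag{10}$$

Consider $\langle h,t\rangle$ over $X$. If $t\not\models\gamma$, it satisfies neither $\gamma$ nor $\Pi$. So let $t\models\gamma$, which implies $t\models\Pi$.

If $\langle h,t\rangle\models\gamma$ and the body of (10) holds, then $x\in\mathrm{dom}(h)$, and the head holds by Observation 1. So $\langle h,t\rangle\models\Pi$.

If $\langle h,t\rangle\not\models\gamma$, then $h$ is not a $C$-cut of $t$. So there are $x\in\mathrm{dom}(t)\setminus\mathrm{dom}(h)$ and $u\in U$ defined in $h$ with $|t(x)|\le C\,h(u)$. For these, the body of (10) holds and its head fails. So $\langle h,t\rangle\not\models\Pi$.

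For condition-free $\Gamma$, take $\gamma=\bigwedge\Gamma$, so that the construction is polynomial. ∎

**Proof of Theorem 3.** Again, let $\Gamma$ be condition-free. For (1⇒2), Proposition 3(3) gives $\mathit{cuts}(R)=R$ for every minimal profile $R$. For any other profile $R$, the set $\mathit{cuts}(R)$ includes $R$ and so properly includes a minimal profile. By Proposition 4, $\Gamma$ and $\mathit{lc}_0(\Gamma,X)$ have the same minimal profiles, and Proposition 1 applies. The implications (2⇒3) and (3⇒4) are immediate, and (4⇒1) follows from Propositions 1 and 2. ∎

**Proof of Corollary 2.** The programs in question are plain and include all condition-free ones. So item 1 follows from Theorem 3.

For item 2, let $c$ be a constraint whose conditional terms have conditions $\varphi_1,\dots,\varphi_m$. For $I\subseteq\{1,\dots,m\}$, let $c_I$ result from selecting the first alternative in the terms with index in $I$ and the second in the others. As in [13], consider the condition-free formula

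$$\psi_c\ =\ \textstyle\bigwedge_I\big(\bigwedge_{i\in I}\varphi_i\to c_I\vee\bigvee_{i\notin I}\varphi_i\big).$$

For each $w\in\{h,t\}$, it requires exactly that $c_I$ hold in $\langle w,t\rangle$, where $I$ indexes the conditions true in $\langle w,t\rangle$. This is the meaning of $c$ under the definedness principle. Replacing each body constraint $c$ by $[\psi_c]$ thus gives an ordinary LC-program with the same models, and this program preserves finiteness.

Conversely, if $\Gamma$ preserves finiteness, replace each atom $[\mathit{def}(x)\to e]$ in $\mathit{lc}(\Gamma,X)$ by the corresponding instance of (3). ∎

**Proof of Corollary 3.** A closed theory is weakly closed and so preserves finiteness. Conversely, let $\Gamma$ preserve finiteness, so that it is weakly $C$-closed for some $C$.

Fix a witness $t$ for $T$, with profile $R$. A constraint true in $t$ holds in $\langle h,t\rangle$ iff $h$ defines a certain set of variables. These are the variables of its linear terms, of the alternatives selected by $t$, and of the positive literals of its conditions that are true in $t$. So each implication of $\Gamma$ amounts to a set of Horn clauses on $\mathrm{dom}(h)$, and $R$ is closed under intersection.

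By Lemma 1, every $C^n$-cut of a member $H\in R$ equals $H\cap G'$ for some $C$-cut $G'$ of $T$. Since $G'\in R$, this cut belongs to $R$. ∎

**Proof of Theorem 4.** *Upper bounds.* Apply $\delta$ to the input and take $C$ from Proposition 3.

Suppose that $G$ is a $C$-cut of $H\subseteq T$. Choose $u\in U$ defined in $G$ with value $\|G\|$. Then $T$ satisfies the following *cut inequalities*, where $s_x$ is the sign of $T(x)$:

$$1\le u,\qquad -u\le x\le u\quad(x\in\mathrm{dom}(G)),\qquad Cu+1\le s_x\,x\quad(x\in\mathrm{dom}(H)\setminus\mathrm{dom}(G)).$$

In every integer solution of these inequalities, the restriction to $\mathrm{dom}(G)$ is a $C$-cut of the restriction to $\mathrm{dom}(H)$.

For item 1, Theorem 1 and Proposition 3 show that the answer is negative iff the profile of some witness $t$ misses a $C$-cut $G$ of $T=t|_X$. Apply (F1) to the cut inequalities together with $S_\sigma$, where $\sigma$ is the type of $t$. This shows that $t$ can be chosen of polynomial size. So we guess $t$ and $G$, and check that $t$ is a model and that $G\neq T$ is a $C$-cut of $T$. We then verify universally that no $h\subset t$ with $h|_X\in\{G,T\}$ gives a model $\langle h,t\rangle$. This is a $\Sigma_2^p$ procedure for the complement.

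If the original theory $\Gamma$ is over $X$, it has at most one profile at $T$. By Proposition 1, it then suffices to guess $T$ of polynomial size and a $C$-cut $G$, and to check that $T\models\Gamma$ and $\langle G,T\rangle\not\models\Gamma$. This is an NP procedure for the complement.

For item 2, the answer is negative iff some minimal profile at some $T$ contains a valuation $H$ but misses a $C$-cut $G$ of $H$. For item 3, it is negative iff the minimal profiles of the two theories differ at some $T$. Given such a $T$, form a system consisting of:

- the inequalities over $\mathrm{dom}(T)$ in the formulas $E_\sigma$, or their integer complements, as satisfied by $T$;
- equations fixing the residue of each variable of $T$ modulo each modulus in the $E_\sigma$, with new unknowns for the quotients;
- for item 2, the cut inequalities.

Every integer solution yields another counterexample. The system has exponential size, so by (F1) there is a counterexample with exponentially many bits. A machine can guess it, compute and evaluate all $E_\sigma$, and obtain the profile of each type by enumerating the subsets of its domain. This takes nondeterministic exponential time.

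*Lower bounds.* Deciding whether a propositional disjunctive program $P$ has a stable model is $\Sigma_2^p$-complete [11]. For a fresh $x$, the theory $P\cup\{\mathit{def}(x)\}$ preserves finiteness on $\{x\}$ iff $P$ has no stable model. Indeed, a stable model of $P$ can be combined with any value of $x$. If $P$ has none, no context over $\{x\}$ creates one.

Similarly, let $\varphi$ be a propositional formula, and consider $\{\neg\neg\varphi,\mathit{def}(x)\}$ with $x$ fresh and all variables visible. If $\varphi$ is unsatisfiable, this theory has no models. Otherwise, adding the atoms of a model of $\varphi$ as facts yields infinitely many stable models. This completes item 1.

For the other items, we use that the truth of sentences $\forall x_1\dots x_r\,\exists y_1\dots y_m\,\psi$ over $\mathbb Z$ is coNEXP-hard, where $\psi$ is a Boolean combination of linear inequalities [15, 16]. Let

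$$\Gamma_0=\{\mathit{def}(y_1),\dots,\mathit{def}(y_m)\},\qquad\psi'=\neg\neg\big(\mathit{def}(x_1)\wedge\dots\wedge\mathit{def}(x_r)\to\psi\big).$$

The sentence is true iff every valuation over $\{x_1,\dots,x_r\}$ can be extended by values for all $y_j$ so as to satisfy $\psi'$.

For item 3, let $X=\{x_1,\dots,x_r\}$ and $\Gamma=\Gamma_0\cup\{\psi'\}$. If $T$ has such an extension, the only profile at $T$ consists of all subsets of $T$. Otherwise, there is no profile at $T$. Hence $\Gamma$ is closed, and $\Gamma\equiv_s^X\mathit{lc}_0(\Gamma,X)$ by Theorem 3. By Proposition 1, this condition-free program is equivalent to the empty program iff the sentence is true.

For item 2, take a fresh proposition $p$ and a fresh variable $z$, and let

$$X=\{x_1,\dots,x_r,p,z\},\qquad\Gamma=\Gamma_0\cup\{\,(\mathit{def}(z)\to p)\to p,\ \ \psi'\to p\,\}.$$

Every $t\models\Gamma$ over these variables is a witness for $T=t|_X$. Its profile is:

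- the set of all $H\subseteq T$, if $p$ is false in $t$;
- the set $R_p$ of all $H\subseteq T$ that define $p$, if $p$ is true in $t$ and either $t\models\psi'$ or $z$ is undefined in $t$;
- the larger set $R_{p,z}$ of all $H\subseteq T$ that define $p$ or $z$, otherwise.

No cut removes the pair $(p,1)$. So $\Gamma$ is weakly closed, and profiles of the first two kinds contain all cuts of their members.

If the sentence is true, then $R_p$ is a profile wherever $R_{p,z}$ is. So $R_{p,z}$ is never minimal, and $\Gamma$ is closed.

If the sentence is false, take any $C'$. Let $T$ assign a counterexample to the $x_i$, the value $1$ to $p$, and a value $d>C'$ to $z$. The only profile at $T$ is $R_{p,z}$. It contains $\{(z,d)\}$ but not its $C'$-cut $\emptyset$, so $\Gamma$ is not closed.

By Theorems 1 and 3, the LC-program $\mathit{lc}(\Gamma,X)$ therefore has a condition-free equivalent iff the sentence is true. ∎
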